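\documentclass[10pt,journal,letterpaper,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{hypothesis}{Hypothesis H}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\providecommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\size}{\lVert\Phi\rVert}
\newcommand{\struct}[1]{\mathbb{#1}}
\newcommand{\decline}{\textit{``discard''}}

\begin{document}

\title{The $d$-th best solution in time sublinear in $d$ for two classes of
fuzzy constraint satisfaction problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEcompsoctitleabstractindextext{%
\begin{abstract}
The usual way to find the $d$-th best solution of a fuzzy constraint
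satisfaction problem, or to decide whether crisp constraints have $d$
solutions, is to list $d$ solutions. The article asks when time
$d^{1-\varepsilon}$ times a polynomial in the input size is enough. We show that
this is so for every problem with a Maltsev polymorphism over a fixed label
set, although counting the solutions of such problems is \#P-hard in general.
The constant $\varepsilon>0$ depends only on the label set. The polymorphism may
vary from variable to variable and need not be known. A converse holds under
the hypothesis that the satisfying assignments of Boolean formulas with $n$
variables and $n^2/\log n$ leaves cannot be counted in time $2^{(1-\delta)n}$.
Under this hypothesis, a class of problems defined by linear identities admits
a sublinear algorithm if and only if the identities imply a Maltsev term. In
particular, majority polymorphisms do not suffice. For two labels and finitely
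many given types of variables we classify, under the same hypothesis, all
classes defined by idempotent operators. The algorithms are deterministic and
do not depend on the hypothesis.
\end{abstract}
\begin{IEEEkeywords}constraint satisfaction, labeling, counting, selection,
polymorphisms, Maltsev operators.\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynotcompsoctitleabstractindextext

\section{Introduction.}
Schlesinger, Flach and Vodolazskiy \cite{SFV} proposed a task that lies between
testing the consistency of constraints and counting their solutions: to compare
the number of solutions with a given number $d$. They solved it for fuzzy
constraints with a majority polymorphism by constructing $d$ best solutions.
Their algorithm allows every variable to have its own operator and does not
need to know these operators.

The answer to this task is a single bit. Its fuzzy counterpart, the $d$-th best
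solution, is a single labeling. The size of the output therefore gives no reason
to spend time proportional to $d$. If counting is tractable, time polynomial in
$\log d$ is enough. If counting is hard, the position of the task between
consistency and counting is measured by the power of $d$ that it requires. We
ask when this power is less than one, that is, when solutions can be counted
essentially faster than they can be listed.

The main result is an algorithm that achieves this for all problems with a
Maltsev polymorphism over any fixed label set. Like the algorithm of
\cite{SFV}, it works with unknown non-uniform operators and discards a problem
only if the required operator does not exist. We also show that a similar
algorithm for any other class defined by linear identities, unless the
identities already imply a Maltsev term, would give an exponential speed-up over
exhaustive search for Boolean formulas of almost quadratic size. If no such
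speed-up exists, Maltsev operators mark the exact boundary among these classes.
For two labels we obtain a finer classification, which covers arbitrary
idempotent operators on finitely many given types of variables.

Section~\ref{Definitions} states the results precisely and
Section~\ref{Relations} compares them with earlier work.
Sections~\ref{Reduction}--\ref{TwoLabels} contain the algorithms.
Section~\ref{Lower} contains the lower bounds.

\section{Problem definition and main results.}\label{Definitions}
We use the notation of \cite{SFV}. Let $K$ be a fixed finite set of labels with
$0,1\in K$. A \emph{problem}
$\Phi=\langle T,\struct{S},(\varphi_S\mid S\in\struct{S})\rangle$ consists of a
finite set $T$ of objects, a nonempty family $\struct{S}$ of subsets of $T$, and
functions $\varphi_S\colon K^S\to W$ with values in a totally ordered set. The
functions are given by complete tables, and $\size$ denotes the size of the
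input. The quality of a labeling $x\in K^T$ is
$\varphi(x)=\max_{S\in\struct{S}}\varphi_S(x_S)$. The sets
\begin{equation*}
 X_\theta=\{x\in K^T\mid\varphi(x)\leqslant\theta\},\quad\theta\in W,
\end{equation*}
are called \emph{level sets}. Crisp constraints are the case $W=\{0,1\}$, with
solution set $X_0$. Logarithms are binary.

\begin{definition}
Arrange $K^T$ in order of increasing $\varphi$, breaking ties lexicographically.
The \emph{selection task} is to find the $d$-th labeling for given $\Phi$ and
$d\leqslant\abs{K}^{\abs{T}}$. A class of problems is \emph{sublinear} if for
some $\varepsilon>0$ a deterministic algorithm solves this task on the class in
time $d^{1-\varepsilon}\size^{O(1)}$.
\end{definition}
Selection answers the threshold question, because $\abs{X_\theta}\geqslant d$
holds if and only if the $d$-th labeling belongs to $X_\theta$.

A (non-uniform) operator of arity $m$ is a collection $P=(p_i\mid i\in T)$ of
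maps $p_i\colon K^m\to K$. It acts on labelings object by object.
\begin{definition}
An operator $P$ is a \emph{polymorphism} of $\Phi$, and $\Phi$ is
\emph{invariant} under $P$, if all relations
$\{x\in K^S\mid\varphi_S(x)\leqslant\theta\}$ are closed under $P$. A ternary
operator is a \emph{Maltsev operator} if
\begin{equation}\label{MaltsevId}
 p_i(y,x,x)=p_i(x,x,y)=y
\end{equation}
for all $i\in T$ and $x,y\in K$.
\end{definition}

An identity is \emph{linear} if each of its sides is either a variable or one
operation symbol applied to variables. Majority, Maltsev and near-unanimity
operators are all defined by such identities. For a set $\Sigma$ of linear
identities, let $\mathcal{C}(\Sigma)$ be the class of problems that have
polymorphisms satisfying $\Sigma$ at every object. We say that $\Sigma$
\emph{implies a Maltsev term} if some term in its symbols satisfies
(\ref{MaltsevId}) in every algebra that satisfies $\Sigma$.

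For $K=\{0,1\}$ we also consider classes defined by particular operators. Fix a
finite set of \emph{types} and a family $F$. Each $f\in F$ has an arity and, for
each type $\tau$, a component $f_\tau$ of this arity that is idempotent, i.e.\
$f_\tau(a,\dots,a)=a$. The class $\mathcal{C}(F)$ consists of the problems whose
objects are marked with types $\tau(i)$ and which are invariant under
$(f_{\tau(i)}\mid i\in T)$ for all $f\in F$.
\begin{definition}
The family $F$ is \emph{NAND-free} if there is no type $\tau$ for which all
$f_\tau$ preserve the relation $\mathrm{NAND}=\{00,01,10\}$, and no type for
which they all preserve its mirror image $\{11,10,01\}$.
\end{definition}

The lower bounds are reductions from the following counting task. A formula may
use arbitrary gates with two inputs.
\begin{hypothesis}
There is no $\delta>0$ such that the satisfying assignments of formulas with $n$
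variables and at most $n^2/\log n$ leaves can be counted deterministically in
time $O(2^{(1-\delta)n})$.
\end{hypothesis}

The results are as follows. Problems with a Maltsev polymorphism form a
sublinear class for every $K$ (Theorem~\ref{MaltsevTheorem}). The class
$\mathcal{C}(F)$ is sublinear for every NAND-free $F$
(Theorem~\ref{TwoTheorem}). Both statements are unconditional. Under
Hypothesis~H, the class $\mathcal{C}(\Sigma)$ is sublinear if and only if
$\Sigma$ implies a Maltsev term, and $\mathcal{C}(F)$ is sublinear if and only if
$F$ is NAND-free (Theorem~\ref{Dichotomy}). For the operator $\min$ on two labels
it is enough to assume the hardness of arbitrary circuits
(Theorem~\ref{HornTheorem}).

\begin{example}{\bfseries Equations with a doubled label.}\label{Ising}
Let $K=\{0,1,1'\}$, where both $1$ and $1'$ stand for the bit $1$. Put
$p(a,b,c)=c$ if $a=b$ and $p(a,b,c)=a$ if $b=c$. Otherwise let
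$p(a,b,c)\in\{0,1\}$ be the sum of the three bits modulo~2. This Maltsev operator
preserves the set $\{0,1\}$ and all linear equations on the bits. Given a graph,
take an object with labels $0,1$ for each vertex and an object with all three
labels for each edge. Require the bit of an edge to be the sum of the bits of its
ends. The number of solutions is $\sum_A2^{\mathrm{cut}(A)}$, where $A$ runs over
the vertex sets. Computing this Ising partition function is \#P-hard \cite{BG}.
\hfill\qed\end{example}

\begin{example}{\bfseries Precedences and conflicts.}
Let the objects be jobs, each belonging to one of a fixed number of projects,
and let label~1 mean that a job is accepted. A job may require other jobs of its
own project. A conflict forbids accepting a given set of jobs from pairwise
different projects. Take the projects as types. Let $F$ contain $\min$ and, for
each $\tau$, the binary operator that is $\max$ on type $\tau$ and $\min$ on the
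other types. This family preserves all the constraints and is NAND-free.
Conflicts inside one project would introduce the relation NAND.
\hfill\qed\end{example}

\section{Relations to known results.}\label{Relations}
The algorithm of \cite{SFV} and the general method of Lawler \cite{Lawler}
produce all $d$ best solutions and so take time at least $d$. The crisp languages
whose solutions can be counted in polynomial time were determined by Bulatov
\cite{Bulatov} and by Dyer and Richerby \cite{DR}. A Maltsev polymorphism is
necessary for this unless $\mathrm{FP}=\#\mathrm{P}$ \cite{BDcount}, but
Example~\ref{Ising} shows that it does not exclude \#P-hardness. For general
Maltsev constraints we know of no earlier bound in terms of the number of
solutions that improves on listing. Akmal and Williams \cite{AW} study a
different threshold, a constant fraction of all assignments. Wild \cite{Wild}
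lists the ideals of a poset in compressed form. For a single type, the boundary
in our two-label classification also appears in the classification of
approximate counting by Dyer, Goldberg and Jerrum \cite{DGJ}.

Consistency of Maltsev constraints is tested with the algorithm of Bulatov and
Dalmau \cite{BD}. The relations $\sim_i$ of Section~\ref{Maltsev} are variants of
those used in \cite{BD,DR}. To handle an unknown operator we use two standard
devices, free structures \cite{BBKO} and self-reduction on the system whose
solutions are the polymorphisms \cite{CL}. Zhuk \cite{Zhuk} has recently given
other consistency tests that do not use the operator. The preorder on literals
in Section~\ref{TwoLabels} resembles the graph on pairs of labels used by
Takhanov \cite{Takhanov}, and Lemma~\ref{Affine} is a typed version of a fact
known from \cite{CH}. Lemma~\ref{Linear} is essentially due to Opr\v{s}al
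\cite{Oprsal}. We prove it in the form that we need. Lemma~\ref{NandHard}
combines guessing the values of a few wires \cite{Valiant} with the graph of
partial assignments from \cite{FGLSS}.

Lower bounds of this kind are often derived from the strong exponential time
hypothesis, which implies Hypothesis~H by the sparsification lemma \cite{IPZ}.
We avoid that assumption, since a recent preprint \cite{RingCSP} announces a
refutation of the counting exponential time hypothesis, which would refute it
too. Those hypotheses reduce to formulas of linear size, for which exponential
savings were already known \cite{ST}. We know of no such savings for formulas
of size $n^2/\log n$. The reductions of Section~\ref{Lower} are valid whatever
the status of Hypothesis~H.

\section{Transforming selection to bounded counting.}\label{Reduction}
A set is \emph{derived} from $\Phi$ if it is obtained from a level set by fixing
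the labels of some objects and then projecting onto a subset of the objects.
\emph{Bounded counting} is the task of computing $\abs{X}$ when an integer
$Q\geqslant\max\{2,\abs{X}\}$ is given.

\begin{lemma}\label{Select}
A class is sublinear if, for some $\varepsilon\in(0,1]$, bounded counting for the
sets derived from its problems takes time $Q^{1-\varepsilon}\size^{O(1)}$.
\end{lemma}
\begin{IEEEproof}
We first compute $\min\{\abs{X},2d\}$ for an arbitrary derived set $X$. Let $N_j$
be the size of its projection onto the first $j$ objects. Then
$N_j\leqslant N_{j+1}\leqslant\abs{K}N_j$. Compute $N_1,N_2,\dots$ until a value
reaches $2d$ or the objects are exhausted. The bound $Q=2d\abs{K}$ is valid for
all these calls.

In this way find the least table value $\theta$ with
$\abs{X_\theta}\geqslant d$. Let $X'$ be the level set of the preceding table
value, or the empty set if there is none. The required labeling has lexicographic
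rank $d-\abs{X'}$ in $X_\theta\setminus X'$. Consider any labeling of an initial
segment of $T$, and let $N$ and $N'<d$ be the numbers of its extensions in
$X_\theta$ and $X'$. Either $\min\{N,2d\}-N'$ equals $N-N'$, or both numbers
exceed $d$. This is enough to determine the required labeling object by object.
\end{IEEEproof}

\section{Problems with a Maltsev polymorphism.}\label{Maltsev}
\subsection{Working with an unknown operator.}
A \emph{system} is a set of crisp constraints given by complete tables. It is a
\emph{Maltsev system} if it has a non-uniform Maltsev polymorphism. Fixing a
label preserves this property, because $p_i(a,a,a)=a$. We use the following
theorem of \cite{BD}: for a fixed Maltsev operation $\mu$ on a finite set,
consistency of explicitly listed relations of arbitrary arity that are closed
under $\mu$ can be decided in polynomial time.

\begin{lemma}\label{Oracle}
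For fixed $K$, the consistency of a Maltsev system can be decided in polynomial
time without knowing its operator. It can also be decided in polynomial time
whether a problem has a Maltsev polymorphism.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal{M}$ be the set of all Maltsev operations on $K$. Put
$D=K^{\mathcal{M}}$ and identify labels with constant functions. The rule
\begin{equation*}
 \mu(\alpha,\beta,\gamma)(p)=p\bigl(\alpha(p),\beta(p),\gamma(p)\bigr),
 \quad p\in\mathcal{M},
\end{equation*}
defines a Maltsev operation on $D$. Replace each relation $R\subset K^S$ by its
closure $\hat R\subset D^S$ under $\mu$. This takes polynomial time, since
$\abs{D^S}=\abs{K^S}^{\abs{\mathcal{M}}}$. Test the new system with \cite{BD}.
A solution of the old system also solves the new one. Conversely, let $\xi$ solve
the new system and let $P=(p_i)$ be a Maltsev polymorphism of the old one. The
map $\xi\mapsto(\xi_i(p_i))_i$ transforms $\mu$ into $P$ and fixes the tuples of
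$R$. It therefore maps $\hat R$ into $R$, and $\xi$ to a solution.

For the second statement, form a system with objects $(i,a,b,c)\in T\times K^3$.
Fix the labels prescribed by (\ref{MaltsevId}). For every $S\in\struct{S}$ and
$x,y,z\in K^S$, require the labeling $v$ of the objects $(i,x_i,y_i,z_i)$,
$i\in S$, to satisfy
$\varphi_S(v)\leqslant\max\{\varphi_S(x),\varphi_S(y),\varphi_S(z)\}$.
The solutions are exactly the Maltsev polymorphisms of $\Phi$. If $(p_i)$ is one
of them, then this is a Maltsev system, with $p_i$ acting at $(i,a,b,c)$. In that
case the consistency test finds a solution by fixing labels one at a time. Run
this procedure on any input and check whether it has produced a solution.
\end{IEEEproof}

\subsection{Two properties of invariant sets.}
In this subsection $X\subset K^V$ is a nonempty set closed under a Maltsev
operator $P$, and $X_i$ is the set of labels that occur in $X$ at object $i$.
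A \emph{congruence} is an invariant equivalence relation. Every reflexive binary
relation invariant under a Maltsev operation $p$ is a congruence. Indeed, $p$
maps the pairs $(a,a),(a,b),(b,b)$ to $(b,a)$ and the pairs $(a,b),(b,b),(b,c)$
to $(a,c)$.

The first property is that labels which are possible separately are, to a fixed
proportion, possible together. This holds even if each of them is very rare in
$X$.

\begin{lemma}\label{Spread}
Let $\abs{X_i}\leqslant k$ for all $i\in V$. For any $I\subset V$ and any labels
$a_i\in X_i$, $i\in I$, there is an $x\in X$ with $x_i=a_i$ for at least
$\abs{I}/k!$ objects $i\in I$.
\end{lemma}
\begin{IEEEproof}
By linearity of expectation it suffices to construct a distribution on $X$ with
$\Pr[x_i=a]\geqslant1/k!$ for all $i\in V$ and $a\in X_i$. We use induction on
$k$. If all $X_i$ are singletons, there is nothing to prove.

For each $j$ with $\abs{X_j}>1$, choose a maximal congruence of $(X_j,p_j)$ among
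those with at least two classes. Let $\pi(x)$ be the tuple of the classes of the
labels $x_j$, and let $Z=\pi(X)$. The operator $P$ induces a Maltsev operation on
$Z$. Let $\eta_j$ be the congruence of $Z$ that relates tuples with equal $j$-th
components. By the choice made, the only congruence strictly containing $\eta_j$
is $Z\times Z$.

We claim that the classes of any congruence $\psi$ of $Z$ have equal size. Use
induction on $\psi$ with respect to inclusion. The claim is clear for equality.
Otherwise $\psi\not\subset\eta_j$ for some $j$. The relation $\psi\circ\eta_j$ is
reflexive and invariant, so it is a congruence. It strictly contains $\eta_j$ and
hence equals $Z\times Z$. Thus every $\psi$-class meets every $\eta_j$-class. All
$\psi$-classes therefore consist of the same number of classes of
$\psi\cap\eta_j$, and these have equal size by induction.

Fix $i$ and put $Z_a=\{\pi(x)\mid x\in X,\ x_i=a\}$ for $a\in X_i$. If
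$z\in Z_a\cap Z_b$ and $z'\in Z_b$, then applying the operator to
$(a,z),(b,z),(b,z')$ gives $z'\in Z_a$. So any two of these sets are equal or
disjoint. The relation of lying in a common set $Z_a$ is invariant, and thus it
is a congruence with at most $k$ classes. The claim gives
$\abs{Z_a}\geqslant\abs{Z}/k$.

Now choose $z\in Z$ uniformly. The set $\pi^{-1}(z)$ is closed under $P$ and has
at most $k-1$ labels at each object. Choose $x$ in it according to the inductive
distribution. Then
\begin{equation*}
 \Pr[x_i=a]\geqslant\frac{\abs{Z_a}}{\abs{Z}}\cdot\frac{1}{(k-1)!}
 \geqslant\frac{1}{k!}.
\end{equation*}
\end{IEEEproof}

For $a,b\in X_i$ write $a\sim_ib$ if there are $u,v\in X$ that agree outside $i$
and have $u_i=a$, $v_i=b$. This relation is reflexive and invariant, so it is a
congruence. Choose a representative in each of its classes, and let $w_i(a)$ be
the size of the class of $a$. Let $Y$ be the image of $X$ when every label is
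replaced by its representative.

\begin{lemma}\label{Saturation}
$\abs{X}=\sum_{y\in Y}\prod_{i\in V}w_i(y_i)$.
\end{lemma}
\begin{IEEEproof}
Let $x\in X$ and $x_i=a\sim_ib$, with witnesses $u$ and $v$. The labeling
$P(x,u,v)\in X$ has label $b$ at $i$ and agrees with $x$ elsewhere. Repeating this
for one object after another shows that $X$ contains the whole product of the
classes of the labels of $x$. These products are disjoint and are indexed by $Y$.
\end{IEEEproof}

\subsection{Bounded counting.}
A set $X\subset K^V$ is \emph{presented} if it is given as the projection of the
solution set of a Maltsev system onto a set $V$ of visible objects. By
Lemma~\ref{Oracle} we can test in polynomial time whether a partial labeling
extends to a member of $X$. We can also compute $\sim_i$, using two copies of the
system that share the objects of $V\setminus\{i\}$.

The set $Y$ is presented as well. Let $r_i(a)$ denote the representative of $a$.
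For each $i\in V$, add an object $i'$ and the constraint
$\{(a,r_i(a))\mid a\in X_i\}$, and make $i'$ visible in place of $i$. Define
$p_{i'}=r_i\circ p_i$ on triples of representatives and extend it to a Maltsev
operation on $K$ in any way. The new constraint is invariant because $\sim_i$ is
a congruence.

Call an object $i$ \emph{heavy} in $y\in Y$ if $w_i(y_i)\geqslant2$. Expanding
the products in Lemma~\ref{Saturation} gives
\begin{equation}\label{Expansion}
 \abs{X}=\sum_{y\in Y}\ \sum_{J\subset V}\ \prod_{i\in J}\bigl(w_i(y_i)-1\bigr).
\end{equation}
There are few small sets $J$, and their terms can be computed recursively with
fewer labels. A large set $J$ contributes only for labelings with many heavy
objects. Such labelings are few, and Lemma~\ref{Spread} allows us to find them
without visiting the rest. The constants $\delta_k$ below are chosen in
Lemma~\ref{MaltsevCount}.

\begin{algorithm}{\bf Counting a presented set.}\label{AlgMaltsev}\\
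{\bf Input:} a presented set $X\subset K^V$, a number $k\geqslant1$ with
$\abs{X_i}\leqslant k$ for all $i$, and a bound $Q$.\\
{\bf Output:} $\abs{X}$.
\begin{enumerate}
\item[0.] If $X=\emptyset$, return 0. Otherwise, if $k=1$, return 1.
\item[1.] While some $\sim_i$ is the equality relation, remove this one object
$i$ from $V$ and recompute all the relations.
\item[2.] Construct $Y$ and the weights $w_i$. Put $s=\delta_k\log Q$.
\item[3.] For each $J\subset V$ with $\abs{J}\leqslant s$ and each
$a\in\prod_{i\in J}Y_i$, count $\{y\in Y\mid y_J=a\}$ recursively with parameters
$k-1$ and $Q$. Multiply the count by $\prod_{i\in J}(w_i(a_i)-1)$. Let $A$ be the
sum of the results.
\item[4.] Search $Y$ by assigning labels in a fixed order of the objects. Keep a
partial labeling if and only if there are more than $s$ objects each of which is
heavy in some extension of it in $Y$.
\item[5.] For each complete labeling $y$ that is kept, add up the coefficients of
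degree greater than $s$ in the polynomial
$\prod_{i\in V}\bigl(1+(w_i(y_i)-1)\zeta\bigr)$. Let $B$ be the sum over these
$y$. Return $A+B$.\hfill\qed
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{MaltsevCount}
The constants $\delta_k$ can be chosen so that Algorithm~\ref{AlgMaltsev} returns
$\abs{X}$ in time $Q^{1-\varepsilon_k}$ times a polynomial in the size of the
system, where $\varepsilon_k>0$ depends only on $k$.
\end{lemma}
\begin{IEEEproof}
Each projection in step~1 is injective and so preserves $\abs{X}$. The number $A$
is the part of (\ref{Expansion}) with $\abs{J}\leqslant s$. A term with
$\abs{J}>s$ vanishes unless $y$ has more than $s$ heavy objects. Every such $y$
is kept in step~4, together with all its initial segments. Hence $B$ is the
remaining part of (\ref{Expansion}). After step~1 every $\sim_i$ has a class with
at least two labels, so $\abs{Y_i}\leqslant k-1$. Also $\abs{Y}\leqslant Q$. The
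recursive calls are therefore legitimate, and the result is correct.

We bound the time by induction on $k$, with $\varepsilon_1=1$. Let $t=\abs{V}$
after step~1. By Lemma~\ref{Spread}, some $y\in Y$ has at least $t/k!$ heavy
objects. Lemma~\ref{Saturation} then gives $2^{t/k!}\leqslant Q$, that is,
$t\leqslant k!\log Q$. For $\delta=\delta_k\leqslant1$, the number of calls in
step~3 is at most
\begin{equation*}
 \sum_{j\leqslant s}\binom{t}{j}k^j\leqslant\delta^{-s}(1+k\delta)^t
 \leqslant Q^{\delta\log(1/\delta)+2k\cdot k!\,\delta}.
\end{equation*}
Choose a rational $\delta_k>0$ for which the last exponent is at most
$\varepsilon_{k-1}/2$. Step~3 then costs $Q^{1-\varepsilon_{k-1}/2}$ times a
polynomial.

Consider a partial labeling kept in step~4. Its extensions in $Y$ form a nonempty
set closed under a Maltsev operator. By Lemma~\ref{Spread}, one of them has more
than $s/k!$ heavy objects. By Lemma~\ref{Saturation}, $Y$ contains at most
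$Q\,2^{-s/k!}$ labelings with this property. Different partial labelings of the
same length have different extensions. So at most $(t+1)\,Q^{1-\delta_k/k!}$
partial labelings are kept. Each of them requires polynomial work in steps~4
and~5.

The depth of the recursion is at most $\abs{K}$, so all systems have polynomial
size. Take $\varepsilon_k=\min\{\varepsilon_{k-1}/2,\ \delta_k/k!\}$.
\end{IEEEproof}

\begin{theorem}\label{MaltsevTheorem}
For every finite label set $K$ there are an $\varepsilon>0$ and a deterministic
algorithm that stops on every input $(\Phi,d)$ in time
$d^{1-\varepsilon}\size^{O(1)}$. It returns the $d$-th best labeling if $\Phi$
has a non-uniform Maltsev polymorphism, and the message \decline\ otherwise. The
polynomial factor may depend on $K$.
\end{theorem}
\begin{IEEEproof}
Test for a Maltsev polymorphism by Lemma~\ref{Oracle}. If there is one, all sets
derived from $\Phi$ are presented. Apply Lemma~\ref{MaltsevCount} with
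$k=\abs{K}$ and then Lemma~\ref{Select}.
\end{IEEEproof}

\section{Problems with two labels.}\label{TwoLabels}
In this section $K=\{0,1\}$ and $F$ is a fixed NAND-free family. Invariance
refers to $F$. It is preserved by conjunction, by projection and, since the
operators are idempotent, by fixing labels.

\subsection{The structure of invariant sets.}
A \emph{literal} is a statement $x_i=a$, and its \emph{kind} is the pair
$(\tau(i),a)$. A bar denotes negation. For kinds $\alpha$ and $\beta$, take
literals of these kinds on two distinct objects. Write $\alpha\to\beta$ if either
the implication from the first literal to the second or their equivalence is an
invariant relation.

The relation $\to$ is reflexive, and $\alpha\to\beta$ gives
$\bar\beta\to\bar\alpha$. Composing relations shows that it is transitive. The
composition is an implication whenever one of its steps is. Since $F$ is
NAND-free, $\alpha\to\bar\alpha$ is never witnessed by an implication.

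Call a type, and also its kinds and objects, \emph{symmetric} if the relation
$\{01,10\}$ on this type is invariant. For the other types $\alpha\to\bar\alpha$
never holds. If $\alpha$ is symmetric and $\alpha\to\beta$, then
$\bar\beta\to\bar\alpha\to\alpha\to\beta$. Hence $\beta$ is symmetric and
$\alpha\to\beta$ is not witnessed by an implication. In particular, no invariant
relation on two symmetric objects has exactly three tuples.

A \emph{prime clause} of a nonempty set $X$ is a minimal disjunction of literals
on distinct objects that holds on $X$. The set $X$ is defined by its prime
clauses. Its projection onto a set of objects is defined by the prime clauses
that lie within this set. Let $X$ be invariant, and let $\ell,\ell'$ be two
literals of a prime clause, of kinds $\alpha,\beta$. Make the other literals of
the clause false and project onto the objects of $\ell$ and $\ell'$. In the
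resulting relation $\ell$ and $\ell'$ are never both false. By minimality, each
of them can be true while the other is false. Thus
\begin{equation}\label{Arrow}
 \bar\alpha\to\beta.
\end{equation}
So a prime clause never mixes symmetric and non-symmetric objects, and $X$ is the
product of its projections onto these two groups.

\begin{lemma}\label{Affine}
Every nonempty invariant set on symmetric objects is an affine subspace over the
two-element field.
\end{lemma}
\begin{IEEEproof}
Take a counterexample $R$ with the least number $m$ of objects. Since relations
with three tuples on two objects are excluded, $m\geqslant3$. Some sum of three
members of $R$ lies outside $R$. Translate the coordinates so that this sum is
the zero vector. The proper projections of $R$ are affine and so contain zero.
Hence $R$ contains all unit vectors.

Each section $x_j=0$ is affine, contains the other unit vectors and omits zero.
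It therefore consists of the vectors of odd weight. Since $R$ is not affine, it
differs from the set of all vectors of odd weight exactly at $(1,\dots,1)$. If
$m$ is even, fixing $m-2$ labels to~1 leaves three tuples. If $m$ is odd,
projecting out one object leaves $2^{m-1}-1$ tuples, which do not form an affine
set. Both cases are impossible.
\end{IEEEproof}

We divide the non-symmetric types into \emph{layers}. Among their kinds, choose a
strongly connected component $B_1$ of $\to$ that no arrow enters from outside. It
contains at most one kind of each type. Exchange the names of the labels where
necessary, so that all kinds in $B_1$ have the form $(\tau,1)$. These types form
layer~1. Remove them and repeat to obtain $B_2$, layer~2, and so on. Literals
$x_i=1$ are called positive and literals $x_i=0$ negative.

\begin{lemma}\label{Layers}
A prime clause of an invariant set on non-symmetric objects has at most one
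negative literal from each layer. If it has a positive literal from layer $s$,
then all its other literals are negative and come from layers at most $s$.
\end{lemma}
\begin{IEEEproof}
Two negative literals of types $\tau,\tau'$ from one layer would give
$(\tau',1)\to(\tau,1)\to(\tau',0)$ by (\ref{Arrow}), which is impossible. Now take
a positive literal whose layer $s$ is least. The literals from earlier layers are
negative. Any other literal from a layer at least $s$ has its negation in $B_s$,
by (\ref{Arrow}) and the choice of $B_s$. It is thus negative and belongs to
layer $s$.
\end{IEEEproof}

The prime clauses of a relation can be found in time polynomial in the size of
its complete table. Each level set is therefore described by linear equations on
the symmetric objects and Horn clauses on the others. Gaussian elimination and
unit propagation test in polynomial time whether a partial labeling extends to a
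member of a derived set. The affine factor of a derived set is counted by linear
algebra. It remains to count derived sets on non-symmetric objects.

\subsection{Ideals with few subideals.}
An \emph{ideal} of a poset is a downward closed subset. Let $m(u)$ be the number
of ideals contained in an ideal $u$.

\begin{lemma}\label{FewSmall}
Let a poset have at most $Q$ ideals.
\begin{enumerate}
\item For any $M\geqslant1$ and any integer $t\geqslant2$, at most
$(QM^{t^2-1})^{1/t}$ ideals $u$ have $m(u)\leqslant M$.
\item A set of ideals with $\sum_um(u)\leqslant Q$ has at most $2Q^{4/5}$ members.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
An ideal contained in $u\cup v$ is determined by its intersections with $u$ and
$v$, so $m(u\cup v)\leqslant m(u)m(v)$. Let $u_1,\dots,u_t$ satisfy
$m(u_j)\leqslant M$. Their union $z$ can be chosen in at most $Q$ ways. Given
$z$, each of $u_1,\dots,u_{t-1}$ can be chosen in at most $m(z)\leqslant M^t$
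ways. Let $z'$ be the union of these $t-1$ ideals. Then
$u_t=(z\setminus z')\cup(u_t\cap z')$ can be chosen in at most
$m(z')\leqslant M^{t-1}$ ways. There are thus at most $QM^{t^2-1}$ such tuples,
which proves the first statement.

For the second, take $t=2$ and $M=Q^{1/5}$. At most $Q^{4/5}$ members have
$m(u)\leqslant M$, and at most $Q/M=Q^{4/5}$ members have $m(u)>M$.
\end{IEEEproof}

\begin{lemma}\label{Ideals}
The number $N$ of ideals of a poset with $n$ elements can be computed in time
$N^{4/5}n^{O(1)}$.
\end{lemma}
\begin{IEEEproof}
Fix a linear extension $e_1,\dots,e_n$. For a subset $R$ with first element $e$,
the number $c(R)$ of its ideals satisfies
\begin{equation*}
 c(R)=c(R\setminus\{e\})+c(\{e'\in R\mid e'\not\geqslant e\}),
\end{equation*}
and $c(\emptyset)=1$. Evaluate this recursion on the whole poset, storing all
computed values.

Consider the sets $R$ that occur and have first element $e_j$. They are ideals of
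the poset $\{e_j,\dots,e_n\}$, which has at most $N$ ideals. Each of them arises
from a choice of an ideal of $\{e_1,\dots,e_{j-1}\}$, and $c(R)$ is the number of
ways to complete this choice. Different sets arise from different choices, so
$\sum_Rc(R)\leqslant N$. By Lemma~\ref{FewSmall} there are at most $2N^{4/5}$ such
sets for each $j$.
\end{IEEEproof}

\subsection{Excluding a layer.}
Let $X$ be a nonempty derived set on non-symmetric objects. Project out the
objects that are constant on $X$. From each group of objects whose labels always
coincide, keep only one. This does not change $\abs{X}$. If no object remains,
then $\abs{X}=1$. Otherwise let $U$ be the set of objects of the first layer that
is present. Order $U$ by putting $i\leqslant j$ if $x_j=1$ implies $x_i=1$ on $X$.
Identify a labeling of $U$ with the set of objects labeled~1.

By Lemma~\ref{Layers}, a prime clause that meets $U$ has one of two forms. It is
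either an implication between two objects of $U$, or it consists of one negative
literal on $U$ and at least one literal outside $U$. This has two consequences.
First, the projection of $X$ onto $U$ is the set of all ideals of $U$, so there
are at most $Q$ ideals. Second, let $y$ be a labeling of some objects outside $U$
that extends to a member of $X$. Then the labelings of $U$ compatible with $y$ are
the ideals that avoid a certain set of objects. In other words, they are all
ideals contained in one ideal $u(y)$, which can be found by extension tests.

Call an ideal $z$ \emph{small} if $m(z)\leqslant M$, where $M$ is a parameter. Let
$X^z$ be the set of labelings of the remaining objects that are compatible with
$z$. Let $\lambda(u)$ be the number of ideals in $u$ that are not small.
Subideals of small ideals are small, and therefore
\begin{equation}\label{Split}
 \abs{X}=\sum_{z\text{ small}}\abs{X^z}
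 +\sum_{y:\ u(y)\text{ not small}}\lambda\bigl(u(y)\bigr).
\end{equation}
Here $y$ runs over the projection of $X$ onto the complement of $U$.

\begin{algorithm}{\bf Counting by layers.}\label{AlgLayers}\\
{\bf Input:} a derived set $X$ on non-symmetric objects and a bound $Q$.\\
{\bf Output:} $\abs{X}$.
\begin{enumerate}
\item[0.] If $X=\emptyset$, return 0. Simplify $X$ as above. If no object remains,
return 1.
\item[1.] List and store the small ideals of $U$.
\item[2.] For each small $z$, compute $\abs{X^z}$ recursively.
\item[3.] Assign labels outside $U$ one by one. Keep a partial labeling $y$ if and
only if it extends to a member of $X$ and $u(y)$ is not in the stored list.
\item[4.] For each distinct ideal $u=u(y)$ given by a complete $y$ from step~3,
compute $m(u)$ by Lemma~\ref{Ideals}. Subtract the number of stored ideals
contained in $u$ to obtain $\lambda(u)$.
\item[5.] Return the right-hand side of (\ref{Split}).\hfill\qed
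\end{enumerate}
\end{algorithm}

\begin{theorem}\label{TwoTheorem}
Let $K=\{0,1\}$ and let $F$ be a NAND-free family of idempotent operators on
finitely many types. Then the class $\mathcal{C}(F)$ is sublinear.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{Select} it suffices to bound the time of Algorithm~\ref{AlgLayers}
by $Q^{1-\varepsilon_p}$, where $p$ bounds the number of layers present. Polynomial
factors are omitted. Put $\varepsilon_0=1$. For $p\geqslant1$, choose an integer
$t\geqslant\max\{20,4/\varepsilon_{p-1}\}$ and let $M=Q^{1/t^2}$.

By Lemma~\ref{FewSmall} there are at most $Q^{2/t}$ small ideals. They are
generated from the empty ideal by adding one element at a time. A candidate is
tested by listing at most $M+1$ of its subideals. Thus step~1 costs $MQ^{2/t}$.
Step~2 costs $Q^{2/t}Q^{1-\varepsilon_{p-1}}\leqslant Q^{1-2/t}$.

Extending $y$ can only shrink $u(y)$, so step~3 finds all terms of the second sum
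in (\ref{Split}). Every partial labeling $y$ that is kept has a complete extension
compatible with $u(y)$, and this extension is kept as well. Each complete labeling
that is kept accounts for more than $M$ members of $X$. So step~3 costs $Q/M$.

The distinct ideals of step~4 satisfy $\sum_um(u)\leqslant Q$. By
Lemma~\ref{FewSmall} there are at most $2Q^{4/5}$ of them. H\"older's inequality
gives
\begin{equation*}
 \sum_um(u)^{4/5}\leqslant(2Q^{4/5})^{1/5}Q^{4/5}\leqslant2Q^{24/25}.
\end{equation*}
Scanning the stored list for all these ideals costs $2Q^{4/5+2/t}$. Hence
$\varepsilon_p=1/t^2$ is sufficient.
\end{IEEEproof}

\section{Lower bounds and classification.}\label{Lower}
Suppose that selection takes time $d^{1-\varepsilon}\size^c$ on some class, where
we may assume $\varepsilon<1\leqslant c$. If a crisp problem of this class has at
most $Q$ solutions, binary search on $d$ counts them in time
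\begin{equation}\label{Search}
 O\bigl(Q^{1-\varepsilon}\size^c\log Q\bigr).
\end{equation}
Both reductions below encode $2^n$ assignments by problems that have not many
more than $2^n$ solutions and whose size is a small power of $2^n$.

\subsection{Classes that contain NAND.}
A \emph{NAND problem} is a crisp problem that restricts every label to $\{0,1\}$
and imposes NAND on the edges of a graph. Its solutions are the independent sets
of the graph.

\begin{lemma}\label{NandHard}
If NAND problems form a sublinear class, then Hypothesis~H is false.
\end{lemma}
\begin{IEEEproof}
Take a formula with $n$ variables and at most $n^2/\log n$ leaves. Variables that
do not occur in it contribute a known factor and are ignored. Put
$b=\lceil\gamma n\rceil$ with $\gamma=\varepsilon/(10c)$. While the formula has
more than $2b$ leaves, descend from the root into the larger subformula until at
most $2b$ leaves remain. The subformula reached has more than $b$ leaves. Replace
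it by a new variable and record the condition that this variable equals the
subformula. At the end, record the condition that the remaining formula is true.

This yields $g=O(n/\log n)$ conditions, each on at most $2b+1$ variables, with at
most $n+g$ variables in total. Their common solutions correspond bijectively to
the satisfying assignments.

Form a graph with $g$ groups of vertices. Group $j$ consists of the assignments to
the variables of condition $j$ that satisfy it. Join two vertices if they give
different values to some variable. Each group is a clique. An independent set is
determined by the groups that it meets and by one total assignment extending its
vertices. So there are at most $Q=2^{n+2g}$ independent sets. Those that meet all
groups correspond bijectively to the common solutions. Their number is
\begin{equation*}
 \sum_{J\subset\{1,\dots,g\}}(-1)^{g-\abs{J}}N_J,
\end{equation*}
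where $N_J\leqslant Q$ counts the independent sets within the groups from $J$.

Each $N_J$ is the number of solutions of a NAND problem of size at most
$2^{4\gamma n+o(n)}$. By (\ref{Search}) the total time is
$2^{(1-\varepsilon)n+4c\gamma n+o(n)}=O(2^{(1-\varepsilon/2)n})$.
\end{IEEEproof}

\begin{lemma}\label{Linear}
If a set $\Sigma$ of linear identities does not imply a Maltsev term, then
$\mathcal{C}(\Sigma)$ contains all NAND problems.
\end{lemma}
\begin{IEEEproof}
Note that $\Sigma$ does not imply $x=y$, since otherwise every ternary term would
be a Maltsev term. Let $f$ be an operation symbol. Call a set $I$ of its argument
positions \emph{decisive} if $\Sigma$ implies that $f$ returns $y$ when $y$ is put
at the positions in $I$ and $x$ at all others. Any two decisive sets intersect.
Otherwise, put a first variable at one of them, a third variable at the other and
a second variable elsewhere. This would be a Maltsev term. In particular, the
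empty set is not decisive.

Define $f$ on $K$ as follows. It returns $a\ne0$ if the positions of $a$ among the
arguments form a decisive set. It returns $0$ if there is no such $a$. Since
decisive sets intersect, this operation is well defined and preserves $\{0,1\}$
and NAND.

Take an identity from $\Sigma$, values of its variables, and a label $a\ne0$.
Substitute $y$ for the variables with value $a$ and $x$ for the rest. By
linearity, a side of the identity has value $a$ if and only if $\Sigma$ implies
that the substituted side equals $y$. The two substituted sides are equal under
$\Sigma$. So either both sides have value $a$ or neither has. This holds for every
$a\ne0$, and hence the identity is satisfied.
\end{IEEEproof}

\begin{theorem}\label{Dichotomy}
Assume Hypothesis~H.
\begin{enumerate}
\item For every finite $K$ with $\abs{K}\geqslant2$ and every set $\Sigma$ of
linear identities, $\mathcal{C}(\Sigma)$ is sublinear if and only if $\Sigma$
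implies a Maltsev term.
\item For $K=\{0,1\}$ and every family $F$ of idempotent operators on finitely
many types, $\mathcal{C}(F)$ is sublinear if and only if $F$ is NAND-free.
\end{enumerate}
The ``if'' parts hold without the hypothesis.
\end{theorem}
\begin{IEEEproof}
Compositions of polymorphisms are polymorphisms. If $\Sigma$ implies a Maltsev
term, every problem in $\mathcal{C}(\Sigma)$ therefore has a Maltsev polymorphism,
and Theorem~\ref{MaltsevTheorem} applies. Otherwise use Lemmas~\ref{Linear} and
\ref{NandHard}.

If $F$ is NAND-free, Theorem~\ref{TwoTheorem} applies. Otherwise $\mathcal{C}(F)$
contains all NAND problems on one type, possibly with the two labels exchanged.
The exchange does not affect the numbers of solutions, so the proof of
Lemma~\ref{NandHard} applies.
\end{IEEEproof}

Every majority operator preserves $\{0,1\}$ and NAND. Under Hypothesis~H, the
exponent of $d$ in the algorithm of \cite{SFV} thus cannot be lowered, even if one
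only asks whether $d$ solutions exist.

\subsection{Problems invariant under the minimum.}
Horn clauses can simulate arbitrary circuits. The difficulty is to keep the gates
from taking arbitrary values in solutions that do not specify an input. We arrange
that any $r$ gates which have values force a complete input, for a constant $r$.

\begin{theorem}\label{HornTheorem}
Suppose that the problems on $K=\{0,1\}$ invariant under $\min$ form a sublinear
class. Then, for some $\delta>0$, the satisfying assignments of any Boolean
circuit with $n$ inputs and $g\geqslant n$ gates of fan-in two can be counted in
time $2^{(1-\delta)n}g^{O(1)}$.
\end{theorem}
\begin{IEEEproof}
Fix an integer $r\geqslant6c/\varepsilon$. Append $r$ gates that copy the output,
and count these gates and the inputs in $g$. Let $q$ be the least power of two with
$q\geqslant g$. Assign distinct elements $\alpha_j\in\mathbb{F}_q$ to the gates and
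put $u_j=(1,\alpha_j,\dots,\alpha_j^{r-1})$. Any $r$ of these vectors form a basis
of $\mathbb{F}_q^r$. Let $E$ be a vector space over $\mathbb{F}_q$ with
$2^{n/r}\leqslant\abs{E}\leqslant q2^{n/r}$. Regard a member of $E^r$ as a bit
string divided into $r$ blocks, whose first $n$ bits are the input. The unused bits
multiply the count by a known power of two.

Introduce objects $[u,v]$ and $[j,v,a]$, where $u\in\mathbb{F}_q^r$, $v\in E$, $j$
is a gate and $a\in\{0,1\}$. Impose the following clauses for all values of the
parameters.
\begin{enumerate}
\item $[0,0]$ is true. The objects $[u,v]$ and $[u',v']$ together imply
$[u+\beta u',v+\beta v']$ for $\beta\in\mathbb{F}_q$. The objects $[u,v]$ and
$[u,v']$ with $v\ne v'$ are not both true.
\item $[j,v,a]$ implies $[u_j,v]$. The objects $[j,v,0]$ and $[j,v,1]$ are not both
true.
\item Let $j$ be an input in block $l$ and let $e_l$ be the $l$-th unit vector.
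Then $[e_l,v']$ and $[u_j,v]$ together imply $[j,v,a]$, where $a$ is the
corresponding bit of $v'$.
\item Let gate $j$ compute the function $f$ of gates $j'$ and $j''$. Then
$[j',v',a']$, $[j'',v'',a'']$ and $[u_j,v]$ together imply $[j,v,f(a',a'')]$.
\end{enumerate}
These are Horn clauses on at most four objects, so they are invariant under $\min$.
The problem has size at most $2^{3n/r}g^{O(1)}$.

In any solution, the true objects $[u,v]$ form the graph of a linear map from a
subspace $L\subset\mathbb{F}_q^r$ to $E$. If $L$ is the whole space, the values of
the map at $e_1,\dots,e_r$ specify a member of $E^r$. Such a map has exactly one
completion to a solution, and this completion records the correct value of every
gate. If $L$ is a proper subspace, it contains fewer than $r$ of the vectors $u_j$,
and there are at most $3^r$ completions. The number of subspaces is at most
$q^{r^2}$. Hence the number of solutions is at most
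\begin{equation*}
 Q=q^{r^2}3^r\abs{E}^r\leqslant2^ng^{O(1)}.
\end{equation*}

Consider the solutions in which each of the $r$ appended gates $j$ has a true
object $[j,v,1]$. In these solutions $L$ is the whole space, so they correspond
bijectively to the accepted members of $E^r$. By inclusion and exclusion, their
number is obtained from the numbers of solutions of $2^r$ Horn problems. Each of
these forbids all objects $[j,v,1]$ for some subset of the appended gates. By
(\ref{Search}) the total time is
$2^{(1-\varepsilon)n+3cn/r}g^{O(1)}\leqslant2^{(1-\varepsilon/2)n}g^{O(1)}$.
\end{IEEEproof}

\section{Conclusion.}
Over a fixed label set, a Maltsev polymorphism always allows the $d$-th best
labeling to be found with a power of $d$ less than one, even where counting is
\#P-hard. The operator may be non-uniform and unknown. Under Hypothesis~H, linear
identities give this guarantee only if they imply a Maltsev term. Under the same
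hypothesis, for two labels and idempotent operators on finitely many given types,
the only obstacle is NAND or its mirror image within one type.

Two questions remain open. The savings $\varepsilon$ obtained here are small and
decrease with the number of labels or types, and we do not know their best values.
Also, for three or more labels we have classified the classes defined by linear
identities, but not all classes defined by particular operators.
Theorem~\ref{TwoTheorem} shows that such a classification has to include sublinear
classes without a Maltsev polymorphism.

\begin{thebibliography}{99}
\bibitem{AW} S.~Akmal and R.~Williams. MAJORITY-3SAT (and related problems) in
polynomial time. In \emph{Proc. FOCS}, 2021.
\bibitem{BBKO} L.~Barto, J.~Bul\'in, A.~Krokhin, and J.~Opr\v{s}al. Algebraic
approach to promise constraint satisfaction. \emph{J. ACM}, 68(4), 2021.
\bibitem{Bulatov} A.~Bulatov. The complexity of the counting constraint
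satisfaction problem. \emph{J. ACM}, 60(5), 2013.
\bibitem{BD} A.~Bulatov and V.~Dalmau. A simple algorithm for Mal'tsev
constraints. \emph{SIAM J. Comput.}, 36(1), 2006.
\bibitem{BDcount} A.~Bulatov and V.~Dalmau. Towards a dichotomy theorem for the
counting constraint satisfaction problem. \emph{Inf. Comput.}, 205(5), 2007.
\bibitem{BG} A.~Bulatov and M.~Grohe. The complexity of partition functions.
\emph{Theor. Comput. Sci.}, 348, 2005.
\bibitem{CL} H.~Chen and B.~Larose. Asking the metaquestions in constraint
tractability. arXiv:1604.00932, 2016.
\bibitem{CH} N.~Creignou and M.~Hermann. Complexity of generalized satisfiability
counting problems. \emph{Inf. Comput.}, 125(1), 1996.
\bibitem{DGJ} M.~Dyer, L.~A. Goldberg, and M.~Jerrum. An approximation trichotomy
for Boolean \#CSP. \emph{J. Comput. Syst. Sci.}, 76, 2010.
\bibitem{DR} M.~Dyer and D.~Richerby. An effective dichotomy for the counting
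constraint satisfaction problem. \emph{SIAM J. Comput.}, 42(3), 2013.
\bibitem{FGLSS} U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra, and M.~Szegedy.
Interactive proofs and the hardness of approximating cliques. \emph{J. ACM},
43(2), 1996.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly
exponential complexity? \emph{J. Comput. Syst. Sci.}, 63(4), 2001.
\bibitem{Lawler} E.~L. Lawler. A procedure for computing the $K$ best solutions to
discrete optimization problems and its application to the shortest path problem.
\emph{Management Science}, 18(7), 1972.
\bibitem{Oprsal} J.~Opr\v{s}al. Taylor's modularity conjecture and related problems
for idempotent varieties. \emph{Order}, 35, 2018.
\bibitem{RingCSP} \emph{A refutation of \#ETH via ring CSPs, and its algorithmic
consequences.} Preprint, arXiv:2612.34699, 2026.
\bibitem{SFV} M.~Schlesinger, B.~Flach, and E.~Vodolazskiy. M-best solutions for a
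class of fuzzy constraint satisfaction problems. arXiv:1407.6166, 2014.
\bibitem{ST} K.~Seto and S.~Tamaki. A satisfiability algorithm and average-case
hardness for formulas over the full binary basis. \emph{Comput. Complexity},
22(2), 2013.
\bibitem{Takhanov} R.~Takhanov. A dichotomy theorem for the general minimum cost
homomorphism problem. In \emph{Proc. STACS}, 2010.
\bibitem{Valiant} L.~G. Valiant. Graph-theoretic arguments in low-level
complexity. In \emph{Proc. MFCS}, 1977.
\bibitem{Wild} M.~Wild. Output polynomial enumeration of all fixed-cardinality
ideals of a poset, respectively all fixed-cardinality subtrees of a tree.
arXiv:1208.2180, 2012.
\bibitem{Zhuk} D.~Zhuk. Universal algorithms for the constraint satisfaction
problem. arXiv:2612.39321, 2026.
\end{thebibliography}

\end{document}
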